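\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\EP}{\mathbb E_{\mathbb P}}
\newcommand{\EQ}{\mathbb E_{\mathbb Q}}
\newcommand{\EW}{\mathbb E_{\mathbb W}}

\title{A Short Proof for Exponential Utility Maximization with Strict Delay in a Gaussian Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Dolinsky's theorem on exponential utility maximization
with delayed information. The law of the price is Gaussian and equivalent to the
Wiener measure, the delay is deterministic and bounded away from zero, and
strategies are subject to no admissibility condition. The kernels that describe
the solution come from one application of the Riesz representation theorem.
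Optimality and uniqueness come from one change of measure, Doob's inequality and
Fatou's lemma. The proof also expresses the value through the norm of a Volterra
resolvent.
\end{abstract}

\section{Introduction and the Main Result}\label{sec:1}

An investor whose information arrives late has to trade at prices that she has not
yet seen, and her control problem is not Markovian even when the price is. For
exponential utility and Gaussian prices, this problem was solved by Dolinsky and
Zuk \cite{DZ} in discrete time. Dolinsky \cite{D} solved it in continuous time, for
laws equivalent to the Wiener measure and a strict delay, and later applied the
result to the Ornstein--Uhlenbeck model \cite{D2}. The purpose of this note is to
give a simpler proof of the main theorem of \cite{D}.

We start with the model. Fix $T>0$, let $X$ be the canonical process on $C[0,T]$
and let $\mathbb W$ be the Wiener measure. A \emph{kernel} is an element of
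$L^2([0,T]^2)$, whose inner product and norm we denote by
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Relations between kernels hold almost
everywhere. We identify a kernel with its integral operator on $L^2[0,T]$, so
$$
(hk)(t,s)=\int_0^T h(t,u)k(u,s)\,du,\qquad h^*(t,s)=h(s,t),
$$
and we write $I$ for the identity operator. Let $\mathcal S$ consist of the
symmetric kernels with spectrum in $(-\infty,1)$, and let $\mathcal V$ be the
algebra of Volterra kernels, those that vanish for $s>t$. For every
$g\in\mathcal V$ the Neumann series converges (see Section 2.7 in \cite{S:58}),
and so
$$
(I-g)^{-1}=I+r\quad\mbox{with}\quad r\in\mathcal V .
$$
We call $r$ the \emph{resolvent} of $g$. It satisfies $r=g+gr$.

The price of the risky asset is $X$, the interest rate is zero, and the market
measure is a Gaussian measure $\mathbb P\sim\mathbb W$. By Shepp's theorem
(\cite{S:66}, see also \cite{C:03}), the mean and covariance of $X$ under
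$\mathbb P$ have the form $\int_0^t\tilde a(u)\,du$ and
$\min(t,s)-\int_0^t\int_0^s\tilde f(u,v)\,dv\,du$, with $\tilde a\in L^2[0,T]$ and
$\tilde f\in\mathcal S$, and
\begin{equation}\label{density}
\frac{d\mathbb P}{d\mathbb W}
=\exp\left(c+\int_0^T a(t)\,dX_t+\int_0^T\!\!\int_0^t f(t,s)\,dX_s\,dX_t\right).
\end{equation}
Here $f:=I-(I-\tilde f)^{-1}\in\mathcal S$, $a:=(I-f)\tilde a$ and
$$
c:=\frac12\sum_i\big(\lambda_i+\log(1-\lambda_i)\big)-\frac12\int_0^T a(t)\tilde a(t)\,dt,
$$
where the $\lambda_i$ are the eigenvalues of $f$, counted with multiplicity.

Let $(\mathcal F_t)$ be the augmented filtration of $X$. At time $t$ the investor
knows $\mathcal G_t:=\mathcal F_{\tau(t)}$, where $\tau:[0,T]\to[0,T]$ is
nondecreasing, right-continuous and, for some $\epsilon>0$, satisfies
$\tau(t)\le(t-\epsilon)^+$ for all $t$. Put
$\tau^{-1}(s):=T\wedge\inf\{t:\tau(t)\ge s\}$. The set $\mathcal A$ of strategies
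consists of all $(\mathcal G_t)$-progressively measurable processes $\gamma$ with
$\int_0^T\gamma_t^2\,dt<\infty$ a.s. We identify strategies that agree
$dt\otimes\mathbb P$-a.e. The risk aversion can be absorbed into $\gamma$, so the
problem is to
\begin{equation}\label{problem}
\mbox{maximize}\quad \EP\left[-\exp\left(-\int_0^T\gamma_t\,dX_t\right)\right]
\quad\mbox{over}\quad\gamma\in\mathcal A .
\end{equation}

\begin{thm}[Dolinsky \cite{D}]\label{thm1}
Exactly one pair $(\kappa,g)\in\mathcal V\times\mathcal V$ satisfies
$\kappa(t,s)=0$ for $t<\tau^{-1}(s)$, $g(t,s)=0$ for $t\ge\tau^{-1}(s)$ and, for
$0\le s\le t\le T$,
\begin{equation}\label{kernel}
f(t,s)-\kappa(t,s)+g(t,s)=\int_s^T\big(f(t,u)-\kappa(t,u)\big)g(u,s)\,du .
\end{equation}
Problem (\ref{problem}) has the unique maximizer
\begin{equation}\label{strategy}
\hat\gamma_t=a(t)+\int_0^t\kappa(t,s)\,dX_s ,
\end{equation}
and its value is
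\begin{equation}\label{value}
-\exp\left(c-\int_0^T\!\!\int_0^s f(s,u)\tilde g(s,u)\,du\,ds
-\frac12\int_0^T\!\!\int_0^s g(s,u)^2\,du\,ds\right),
\end{equation}
where $\tilde g(s,u):=g(s,u)-\int_0^u g(s,v)g(u,v)\,dv$ for $u\le s$.
\end{thm}

The proof shows that the value also equals $-\exp\left(c+\frac12\|r\|^2\right)$,
where $r$ is the resolvent of $g$.

\begin{rem}\label{rem1}
The statement in \cite{D} reads $g\in\mathcal S$, while the proof there constructs
$g\in\mathcal V$. Only the values of $g$ below the diagonal enter the theorem, so
it does not matter whether $g$ is extended by zero or by symmetry. However, the
symmetric extension need not satisfy the spectral condition in the definition of
$\mathcal S$ (see Section \ref{sec:example}), so that condition has to be omitted.
Uniqueness holds without it.
\end{rem}

Let us compare the two proofs. In \cite{D} the upper bound is obtained by duality.
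The dual kernel is approximated by kernels with smaller support, each with its own
measure. Under each of these measures the gain of an arbitrary strategy is
rewritten by the stochastic Fubini theorem, so that Lemma 5.3 in \cite{DZ1}
applies, and the mean of a double It\^o integral is computed. The pair $(\kappa,g)$
is found from a family of Fredholm equations and a family of Volterra equations,
and the optimal density is identified by Theorem 3 in \cite{C:03}.

We need neither the approximation nor these computations nor the two quoted
results. We work with the optimal dual measure $\mathbb Q$ from the start. Under
$\mathbb Q$ the drift of $X$ is centered and independent of what the investor
knows, so stopped strategies have zero expected gain. To remove the stopping, we
bound the maximal loss under $\mathbb W$, where the delay makes the exponential of
the loss a submartingale. Equation (\ref{kernel}) is solved in one step in the
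Hilbert space of kernels. Apart from (\ref{density}), which defines the data of
the theorem, we use only textbook results.

Several ingredients are borrowed. The measure $\mathbb Q$ is the one in \cite{D},
and verification through such a measure appears in \cite{DZ}. The use of finite
entropy to make losses integrable follows \cite{BD,D}, and our submartingale is a
relative of the backward induction in Lemma 2.1 of \cite{BD}. The passage between
Girsanov densities and double integrals is classical \cite{S:66,H:68,K:70,C:03}.
The kernel algebra is a Hilbert--Schmidt version of the band method of Dym and
Gohberg \cite{DG} (see also \cite{GKW}). We prove what we use from these ideas.

\subsection{Computational Example}\label{sec:example}

Take $T=1$ and $\tau\equiv0$, and let $X$ be a Brownian bridge that returns to zero
at time $4/3$. Then $\tilde a=a=0$, $\tilde f\equiv\frac34$, $f\equiv-3$ and
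$c=\frac12(\log4-3)$. Substitution in (\ref{kernel}) and in $r=g+gr$ shows that
$$
\kappa=0,\qquad g(t,s)=\frac{3}{4-3s},\qquad r(t,s)=\frac{3}{4-3t},\qquad s\le t .
$$
Hence $\|r\|^2=3-\log 4$ and the value is $-1$, in agreement with $\hat\gamma=0$.
The quadratic form of $g+g^*$ at the constant function $1$ equals
$2-\frac23\log4>1$. Thus $g+g^*\notin\mathcal S$, as claimed in Remark \ref{rem1}.

\section{Proof of Theorem \ref{thm1}}\label{sec:2}

Let $\mathcal K$ and $\mathcal N$ be the spaces of kernels that vanish outside
$\{s\le\tau(t)\}$ and $\{\tau(t)<s\le t\}$, respectively, and let
$\mathcal V^*:=\{h^*:h\in\mathcal V\}$. We have the orthogonal decomposition
\begin{equation}\label{split}
L^2([0,T]^2)=\mathcal K\oplus\mathcal N\oplus\mathcal V^* .
\end{equation}
For $t<T$, the inequalities $t\ge\tau^{-1}(s)$ and $s\le\tau(t)$ are equivalent. So
the support conditions in the theorem say that $\kappa\in\mathcal K$ and
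$g\in\mathcal N$.

Put $J(h):=\int_0^T\int_0^t h(t,s)\,dX_s\,dX_t$, where inner integrals are always
taken in a progressively measurable version. The map $J$ is linear and bounded from
kernels to $L^2(\mathbb W)$, and it vanishes on $\mathcal V^*$. It\^o's formula
gives $(\int_0^T\varphi\,dX)^2=\int_0^T\varphi^2dt+2J(\varphi\otimes\varphi)$ for
$\varphi\in L^2[0,T]$. This has two standard consequences:
\begin{align}
&\int_0^T\left(\int_0^T h(t,s)\,dX_s\right)^2dt=\|h\|^2+2J(h^*h)
\quad\mbox{for every kernel } h,\label{square}\\
&\EW\big[e^{J(h)}\big]<\infty\quad\mbox{if } h=h^* \mbox{ and } \|h\|<1.\label{moment}
\end{align}
For (\ref{square}), take $\varphi=h(t,\cdot)$ and integrate in $t$. For
(\ref{moment}), diagonalize $h$ to get $J(h)=\frac12\sum_i\mu_i(\xi_i^2-1)$, with
independent standard normal $\xi_i$ and $\sum_i\mu_i^2<1$. By Fatou's lemma the
expectation is at most $\prod_i e^{-\mu_i/2}(1-\mu_i)^{-1/2}<\infty$.

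\begin{lem}\label{lem1}
Let $g\in\mathcal N$ have resolvent $r$, and set
$$
\ell:=I-(I+r^*)(I+r),\qquad Z:=\exp\left(J(\ell)-\tfrac12\|r\|^2\right).
$$
Then for every $\delta\in\mathcal A$
$$
\EW\left[Z\exp\left(-\int_0^T\delta_t\,dX_t\right)\right]\ge1,
$$
with equality if and only if $\delta=0$.
\end{lem}

\begin{proof}
Let $b_t:=\int_0^t r(t,s)\,dX_s$. Since $J(\ell)=-J(r)-J(r^*r)$, (\ref{square})
gives
$$
Z=\exp\left(-\int_0^T b_t\,dX_t-\frac12\int_0^T b_t^2\,dt\right).
$$
Split $[0,T]$ into finitely many intervals $\Delta$ with
$\int_\Delta\int_0^T r(t,s)^2\,ds\,dt<1$. On each of them
$\EW[\exp(\frac12\int_\Delta b_t^2\,dt)]<\infty$, by (\ref{square})--(\ref{moment}).
This piecewise Novikov condition implies $\EW[Z]=1$ (Corollary 3.5.14 in
\cite{KS}), which settles the case $\delta=0$. By Girsanov's theorem,
$B_t:=X_t+\int_0^t b_s\,ds$ is an $(\mathcal F_t)$-Brownian motion under
$d\mathbb Q:=Z\,d\mathbb W$. From $r=g+gr$ and $g\in\mathcal N$ we get, for
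a.e.\ $t$,
$$
b_t=\int_0^t g(t,s)\,dX_s+\int_0^t g(t,s)b_s\,ds=\int_{\tau(t)}^t g(t,s)\,dB_s .
$$
Thus, under $\mathbb Q$, $b_t$ is centered and independent of $\mathcal G_t$.
Moreover $\EQ\int_0^T b_t^2\,dt=\|g\|^2$, and so
$\log Z=-\int_0^T b_t\,dB_t+\frac12\int_0^T b_t^2\,dt\in L^1(\mathbb Q)$.

Fix $\delta\in\mathcal A$, and put $V_t:=\int_0^t\delta_s\,dX_s$ and
$\sigma_n:=T\wedge\inf\{t:\int_0^t\delta_s^2\,ds\ge n\}$. The process
$\delta^n_t:=\delta_t\mathbf 1_{\{t<\sigma_n\}}$ belongs to $\mathcal A$ and
$\int_0^T(\delta^n_t)^2dt\le n$. Therefore
\begin{equation}\label{fair}
\EQ[V_{\sigma_n}]=\EQ\left[\int_0^T\delta^n_t\,dB_t\right]-\int_0^T\EQ[\delta^n_tb_t]\,dt=0 .
\end{equation}

We may assume that $\EQ[e^{-V_T}]<\infty$. We claim that the maximal loss
$M:=\sup_{t\le T}(-V_t)$ is then $\mathbb Q$-integrable. By H\"older's inequality
and (\ref{moment}), for a small enough $\theta\in(0,1)$,
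$$
\EW\big[e^{-\theta V_T}\big]\le
\EW\big[Ze^{-V_T}\big]^{\theta}\;\EW\big[Z^{-\theta/(1-\theta)}\big]^{1-\theta}<\infty .
$$
If $s\le t\le s+\epsilon$, then $\mathcal G_t\subset\mathcal F_s$, so the path of
$\delta$ on $[s,t]$ is $\mathcal F_s$-measurable. Hence, under $\mathbb W$ and given
$\mathcal F_s$, the increment $V_t-V_s$ is a centered Gaussian variable, and the
positive process $Y:=e^{-\theta V/2}$ satisfies $Y_s\le\EW[Y_t\,|\,\mathcal F_s]$.
By iteration this holds for all $s\le t$. So $Y$ is a continuous
$\mathbb W$-submartingale with $Y_T\in L^2(\mathbb W)$. The inequality
$xz\le e^x+z\log z$ and Doob's $L^2$ inequality now give the claim:
$$
\theta\,\EQ[M]\le\EW\big[e^{\theta M}\big]+\EQ[\log Z]\le4\,\EW\big[Y_T^2\big]+\EQ[\log Z]<\infty .
$$

Since $V_{\sigma_n}\ge-M$ and $V_{\sigma_n}\to V_T$ a.s., Fatou's lemma and
(\ref{fair}) yield $\EQ[V_T]\le0$. Consequently
$$
\EQ\big[e^{-V_T}\big]\ge1-\EQ[V_T]\ge1 .
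$$
Equality forces $V_T=0$, because $e^{-x}>1-x$ for $x\ne0$. In that case the
submartingale $Y$ has $Y_0=Y_T=1$ and is therefore constant. So $V$ vanishes, and
so does its quadratic variation $\int_0^T\delta_t^2\,dt$.
\end{proof}

What remains is algebra.

\begin{proof}[Completion of the proof of Theorem \ref{thm1}]
We proceed in two steps, using the inclusions
\begin{equation}\label{support}
\mathcal K\mathcal V\subset\mathcal K,\qquad \mathcal K^*\mathcal N\subset\mathcal V^* .
\end{equation}
To check them, let $k\in\mathcal K$, $v\in\mathcal V$ and $h\in\mathcal N$. Then
$k(t,u)v(u,s)\ne0$ requires $s\le u\le\tau(t)$, and $k(u,t)h(u,s)\ne0$ requires
$t\le\tau(u)<s$.

\medskip\noindent
\textbf{Step I: the kernels.}
Let $(\kappa,g)\in\mathcal K\times\mathcal N$ and write $p:=f+(I-f)g$. Equation
(\ref{kernel}) says that
\begin{equation}\label{kernel2}
(f-\kappa)(I-g)+g=p-\kappa(I-g)\in\mathcal V^* .
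\end{equation}
By (\ref{support}), $\kappa(I-g)\in\mathcal K$. In view of (\ref{split}), condition
(\ref{kernel2}) is therefore equivalent to the two conditions
$$
\langle(I-f)g,h\rangle=-\langle f,h\rangle\ \ \mbox{for all } h\in\mathcal N,
\qquad\quad \kappa(I-g)=\Pi p,
$$
where $\Pi$ is the orthogonal projection onto $\mathcal K$. The spectrum of $f$ is a
compact subset of $(-\infty,1)$, so $I-f\ge\beta I$ for some $\beta>0$. Applying
this to each column $h(\cdot,s)$ gives $\langle(I-f)h,h\rangle\ge\beta\|h\|^2$. Thus
$\langle(I-f)\,\cdot\,,\cdot\rangle$ is an equivalent inner product on $\mathcal N$,
and by the Riesz representation theorem exactly one $g\in\mathcal N$ satisfies the
first condition. Let $r$ be its resolvent. The only solution of the second condition
is $\kappa=(\Pi p)(I+r)$, which lies in $\mathcal K$ by (\ref{support}).

\medskip\noindent
\textbf{Step II: the maximizer and the value.}
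Put $m:=f-\kappa-\kappa^*$. By (\ref{support}) and (\ref{kernel2}),
$$
I-(I-m)(I-g)=\big((f-\kappa)(I-g)+g\big)-\kappa^*+\kappa^*g\in\mathcal V^* .
$$
As $\mathcal V^*$ is an algebra that contains $g^*$, the kernel
$I-(I-g^*)(I-m)(I-g)$ belongs to $\mathcal V^*$ as well. It is also symmetric, so it
is zero. Hence $I-m=(I+r^*)(I+r)$, that is, $m$ is the kernel $\ell$ of Lemma
\ref{lem1}.

Since $\kappa\in\mathcal K$, formula (\ref{strategy}) defines an element of
$\mathcal A$, with gain $\int_0^T a(t)\,dX_t+J(\kappa)$. From (\ref{density}) and
$J(f)-J(\kappa)=J(\ell)$ we obtain, for every $\gamma\in\mathcal A$,
$$
\EP\left[\exp\left(-\int_0^T\gamma_t\,dX_t\right)\right]
=e^{c+\frac12\|r\|^2}\,
\EW\left[Z\exp\left(-\int_0^T(\gamma_t-\hat\gamma_t)\,dX_t\right)\right].
$$
By Lemma \ref{lem1}, $\hat\gamma$ is the unique maximizer and the value is
$-\exp(c+\frac12\|r\|^2)$.

It remains to match this with (\ref{value}). The symmetric extension of $\tilde g$
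is
$$
q:=g+g^*-gg^*=(g+r^*)(I-g^*),
$$
so $\langle h,q\rangle=\langle h(I-g),g+r^*\rangle$ for every kernel $h$. Now
$\kappa(I-g)\in\mathcal K$ and $\ell(I-g)=-(g+r^*)$. The orthogonality in
(\ref{split}) therefore gives
$$
\langle f,q\rangle=2\langle\kappa,q\rangle+\langle\ell,q\rangle=-\|g\|^2-\|r\|^2 .
$$
Thus the exponent in (\ref{value}) is
$c-\frac12\langle f,q\rangle-\frac12\|g\|^2=c+\frac12\|r\|^2$.
\end{proof}

\end{document}
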